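\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tcolorbox}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cH{\mathcal{H}}
\def\cF{\mathcal{F}}
\def\cP{\mathcal{P}}
\def\reg{\mathrm{Reg}}

\title{A Short Proof of the GEC Regret Bound\\ for Optimistic Posterior Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{zhong} bound the regret of optimistic posterior sampling in terms of the
generalized eluder coefficient (GEC). Their theorem has four versions, proved
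separately: model-free and model-based Markov decision processes (MDPs), predictive
state representations (PSRs), and the PO-bilinear class. We derive all four from one
short lemma, with the same algorithms, priors and tuning. The main simplification is in
the model-free version. We merge the stepwise normalizers of the conditional posterior
into one integral, which is surely bounded below and has mean at most one. These two
facts replace the entropy decomposition of earlier proofs. The argument needs only the
inequalities of Jensen and Hoeffding, and a few more lines give a high-probability bound
for the model-free algorithm.
\end{abstract}

\section{Introduction}

An agent in an unknown environment must earn reward while collecting the data from which
it learns. Posterior sampling does both by acting on a randomly drawn hypothesis. Its
optimistic form \citep{zhang22,dann} also multiplies the weight of each hypothesis $f$ by
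$e^{\gamma V_f}$, where $V_f$ is the value that $f$ predicts.

The main theorem of \citet{zhong} says that this method is sample efficient when the GEC
is low. With GEC $d$, horizon $H$ and a finite class $\cH$, the regret over $K$ episodes
is of order $\sqrt{dHK\log|\cH|}$ in MDPs and PSRs, the latter including partially
observable MDPs (POMDPs). For a general prior, a prior-mass term replaces $\log|\cH|$. In
the PO-bilinear class the rate is $K^{2/3}$.

Most of the difficulty is in the model-free version, whose likelihood has $H$ denominators
that depend on both the data and the hypothesis. The known proof, which goes back to
\citet{dann}, introduces a tempered potential and splits its entropy into $2H+1$ terms
involving one- and two-coordinate marginals of the posterior. It then solves three kinds
of variational problem, controls the denominators by a telescoping argument, and removes
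the tempering by a limit. This raises a question.
\begin{tcolorbox}
Can the model-free posterior be analyzed as directly as an ordinary likelihood, so that
one short argument gives every version of the theorem?
\end{tcolorbox}

It can. Because the prior $p^0$ is a product, the model-free likelihood equals
\[
e^{-S(f,f)}/Z(f),\qquad Z(f)=\EE_{g\sim p^0}\,e^{-S(g,f)},
\]
where $S(g,f)$ is the excess squared loss of $g$ on the regression targets set by $f$,
summed over all steps. Completeness gives a deterministic lower bound on $Z(f)$. The
moment bound needed for the numerator also gives $\EE Z(f)\le1$. So the denominator can
be removed whichever way we need to bound the likelihood, and none of the steps listed
above is required. What is left is the classical estimate of a posterior as a ratio of two
integrals.

We reprove the regret theorem, whose hypothesis is a bound on the GEC. \citet{zhong} also
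verify this hypothesis for particular classes. We neither use nor reprove those estimates,
and they can be substituted into our bounds unchanged.

\subsection{Related Works}

\paragraph{Conditional Posterior Sampling.}
The model-free posterior is due to \citet{dann}. Their analysis is the basis of
\citet{xiong}, \citet{zhong} and \citet{nguyen}. We borrow two ingredients from
\citet{dann} and \citet{zhong}: passing to the excess loss, and restricting a denominator
to hypotheses near the Bellman backup. They use the second inside the entropy
decomposition. Our contribution is to apply it pointwise to the merged denominator, which
makes the decomposition unnecessary. Applying Hoeffding's lemma to the excess loss is
standard; see, for example, \citet{agarwalb}. \citet{liu} analyze a different algorithm,
which replaces sampling by maximization.

\paragraph{Posteriors as Ratios of Integrals.}
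Bounding the numerator of a posterior in expectation and its denominator by prior mass
goes back to \citet{schwartz}. Lemma~\ref{lem:generic} is a form of this argument, and is
close to the information inequality of \citet{zhang06} that underlies the model-based
proofs of \citet{agarwala} and \citet{zhong}. Our model-based proof is a condensed form of
that argument. Closest in presentation is the recent work of \citet{li} on contextual
bandits. They cancel the optimistic factor inside an exponential moment and restrict the
normalizer, as Lemma~\ref{lem:generic} does. Their likelihood has no hypothesis-dependent
denominator, and they leave high-probability bounds in reinforcement learning to future
work. Proposition~\ref{prop:ext} gives one.

\subsection{Notations}

Let $[n]=\{1,\dots,n\}$ and $D_H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. At iteration $t$, the sum
$\sum_{s,h}$ and the product $\prod_{s,h}$ range over $s\in[t-1]$ and $h\in[H]$. A plain
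$\EE$ averages over the run of the algorithm, while $\EE_{f\sim p}$ integrates over $f$
with the data fixed. All maps are assumed measurable.

\section{Preliminaries}

Episodes have length $H$ and total reward in $[0,1]$. A policy $\pi$ has value $V^\pi$,
and the optimal value is $V^*$. Each hypothesis $f\in\cH$ determines a predicted value
$V_f$, bounded over $\cH$, a policy $\pi_f$, and exploration policies $\pi_{\exp}(f,h)$
for $h\in[H]$. The class contains the true hypothesis $f^*$, and $V_{f^*}=V^*$. A learner
that selects $f^1,\dots,f^T$ in $T$ \emph{iterations} has regret
\[
\reg(T)=\sum_{t=1}^T\big(V^*-V^{\pi_{f^t}}\big)\le T.
\]
If these iterations use $K$ episodes in total, the regret over episodes is $(K/T)\reg(T)$.

\section{Complexity Measure}

Each setting below specifies a bounded discrepancy $\ell_h(f',f)\ge0$, which measures the
error of $f$ under the policy $\pi_{\exp}(f',h)$. The training error at iteration $t$ is
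\[
D^t(f)=\sum_{s,h}\ell_h(f^s,f).
\]

\begin{definition}[GEC, \citealp{zhong}]\label{def:gec}
A problem has GEC at most $d>0$, with burn-in cost $b$, if every sequence
$f^1,\dots,f^T\in\cH$ satisfies
\[
\sum_{t=1}^T\big(V_{f^t}-V^{\pi_{f^t}}\big)\le\Big(d\sum_{t=1}^TD^t(f^t)\Big)^{1/2}+b.
\]
\end{definition}

We assume this throughout. The choice of $b$ in \citet{zhong} depends on the setting, so
we leave it arbitrary until Section~\ref{sec:forms}.

\section{Algorithm and Theoretical Guarantees}

\subsection{Generic Algorithm}

The algorithm GPS-IDM of \citet{zhong} takes a prior $p^0$ and a parameter $\gamma>0$.
Iteration $t$ has two parts.
\begin{enumerate}
\item Draw $f^t$ from $p^t(df)\propto\exp\big(\gamma V_f+L^t(f)\big)\,p^0(df)$, where the
loglikelihood $L^t$ is computed from the earlier iterations.
\item For each $h\in[H]$, run $\pi_{\exp}(f^t,h)$ in a fresh episode and record a sample
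$\zeta_h^t$. In the PO-bilinear class, do this $N$ times for each $h$.
\end{enumerate}
The following lemma reduces the regret to two estimates for a \emph{fixed} hypothesis.

\begin{lemma}\label{lem:generic}
Fix $c>0$, numbers $\alpha,\beta$, and a set $G\subset\cH$ with $p^0(G)>0$. For each
$t\in[T]$, let $\Lambda^t$ differ from $L^t$ by a function of the earlier iterations that
does not depend on $f$. Suppose that
\begin{align}
\EE\exp\big(\Lambda^t(f)+cD^t(f)\big)&\le e^\alpha&&\text{for all }f\in\cH,\tag{U}\label{U}\\
\gamma(V_f-V^*)+\EE\Lambda^t(f)&\ge-\beta&&\text{for all }f\in G.\tag{L}\label{L}
\end{align}
Then
\[
\EE\reg(T)\le\frac T\gamma\big(\alpha+\beta-\log p^0(G)\big)+\frac{\gamma d}{4c}+b.
\]
\end{lemma}

The proof is in Appendix~\ref{app:generic}.

\subsection{Results for Fully Observable Problems}

\subsubsection{Model-free Approach}

The environment is an MDP and a sample is a transition $\zeta_h=(x_h,a_h,r_h,x_{h+1})$.
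The class $\cH=\prod_h\cH_h$ and the prior $p^0=\prod_hp_h^0$ are products, and
$\cH_{H+1}$ is a singleton. We are given a loss $l_{f'}(g_h,f_{h+1};\zeta_h)$, such as the
temporal difference error $g_h(x_h,a_h)-r_h-\max_af_{h+1}(x_{h+1},a)$. Write
$\mu_{f'}(g_h,f_{h+1})$ for its conditional mean given $(x_h,a_h)$.

\begin{assumption}[Boundedness and Generalized Completeness]\label{ass:complete}
We have $|l|\le B$. There are maps $\cP_h:\cH_{h+1}\to\cH_h$ with
$\cP_hf^*_{h+1}=f_h^*$ such that, for all arguments,
\[
l_{f'}(g_h,f_{h+1};\zeta_h)=\mu_{f'}(g_h,f_{h+1})+l_{f'}(\cP_hf_{h+1},f_{h+1};\zeta_h).
\]
\end{assumption}

The discrepancy is $\ell_h(f',f)=\EE_{\pi_{\exp}(f',h)}[\mu_{f'}(f_h,f_{h+1})^2]$, and the
likelihood is
\begin{equation}\label{eq:lik}
e^{L^t(f)}=\prod_{h=1}^H
\frac{\exp\big(-\eta\sum_{s<t}l_{f^s}(f_h,f_{h+1};\zeta_h^s)^2\big)}
{\EE_{g_h\sim p_h^0}\exp\big(-\eta\sum_{s<t}l_{f^s}(g_h,f_{h+1};\zeta_h^s)^2\big)}.
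\end{equation}

\begin{definition}
Let $\cF_h(\epsilon,f_{h+1})$ be the set of $g_h\in\cH_h$ with
$|\mu_{f'}(g_h,f_{h+1})|\le\epsilon$ for all $f',x_h,a_h$. Let $\cH(\epsilon)$ be the set
of $f$ with $V^*-V_f<\epsilon$ and $f_h\in\cF_h(\epsilon,f_{h+1})$ for all $h$. Put
\[
\kappa(\epsilon,p^0)=\max\Big\{\sum_{h=1}^H\sup_{f_{h+1}}
\log\frac1{p_h^0(\cF_h(\epsilon,f_{h+1}))},\ \log\frac1{p^0(\cH(\epsilon))}\Big\}.
\]
\end{definition}

\begin{theorem}[Model-free MDP]\label{thm:free}
Under Assumption~\ref{ass:complete}, let $\kappa>0$ be an upper bound on
$\kappa(T^{-2},p^0)$. With $\eta=3/(10B^2)$ and $\gamma=\sqrt{T\kappa/(B^2d)}$,
\[
\EE\reg(T)\le4.5\,B\sqrt{dT\kappa}+b+1.2\,H\sqrt{\frac d{T\kappa}}+\frac1T.
\]
\end{theorem}

The proof is in Appendix~\ref{app:free}. It has two extensions, proved in
Appendix~\ref{app:ext}. The second recovers a remark of \citet{zhong} on Q-type problems.

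\begin{proposition}\label{prop:ext}
In the setting of Theorem~\ref{thm:free}, the following hold.
\begin{enumerate}
\item[(i)] With probability at least $1-\delta$, $\reg(T)$ is at most the stated bound
plus $2B\sqrt{dT/\kappa}\,\log(1/\delta)$.
\item[(ii)] Suppose that $\pi_{\exp}(f,h)=\pi_f$ and that all $H$ samples of an iteration
come from one episode. With $\eta=3/(20B^2)$, the bound on $\EE\reg(T)$ holds with $7$ in
place of $4.5$.
\end{enumerate}
\end{proposition}

\subsubsection{Model-based Approach}

Now $f$ specifies transition kernels $\PP_{h,f}$, and
\begin{align*}
L^t(f)&=\frac12\sum_{s,h}\log\PP_{h,f}(x_{h+1}^s\mid x_h^s,a_h^s),\\
\ell_h(f',f)&=\EE_{\pi_{\exp}(f',h)}
D_H^2\big(\PP_{h,f}(\cdot\mid x_h,a_h),\PP_{h,f^*}(\cdot\mid x_h,a_h)\big).
\end{align*}
Here $\cH(\epsilon)$ is the set of $f$ with $V^*-V_f\le\epsilon$ and
$\mathrm{KL}(\PP_{h,f^*}(\cdot\mid x,a)\,\|\,\PP_{h,f}(\cdot\mid x,a))\le\epsilon$ for all
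$h,x,a$. Define
\begin{equation}\label{eq:omega}
\omega(HT,p^0)=\inf_{\epsilon>0}\big[HT\epsilon-\log p^0(\cH(\epsilon))\big].
\end{equation}

\begin{theorem}[Model-based MDP]\label{thm:mdp}
Let $\omega>0$ be an upper bound on $\omega(HT,p^0)$. With $\gamma=2\sqrt{\omega T/d}$,
\[
\EE\reg(T)\le\sqrt{dT\omega}+\omega/H+b.
\]
\end{theorem}

The proof is in Appendix~\ref{app:mdp}.

\subsection{Results for Partially Observable Problems}

\subsubsection{PSR}

A sample is a whole trajectory. Under model $f$ and policy $\pi$, a trajectory $\tau$ has
probability $\PP_f^\pi(\tau)=\PP_f(\tau)\pi(\tau)$, where $\pi(\tau)$ is the product of the
action probabilities. Take
\[
L^t(f)=\frac12\sum_{s,h}\log\PP_f(\zeta_h^s),\qquad
\ell_h(f',f)=D_H^2\big(\PP_f^{\pi_{\exp}(f',h)},\PP_{f^*}^{\pi_{\exp}(f',h)}\big).
\]
In \eqref{eq:omega}, $\cH(\epsilon)$ is now the set of $f$ with $V^*-V_f\le\epsilon$ and
$\sup_\pi\mathrm{KL}(\PP_{f^*}^\pi\|\PP_f^\pi)\le\epsilon$.

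\begin{theorem}[PSR]\label{thm:psr}
With these definitions, the statement of Theorem~\ref{thm:mdp} holds for PSRs.
\end{theorem}

\subsubsection{PO-bilinear Class}

A hypothesis pairs a finite-memory policy with a value link function, and $V^*$ is the
best value in the policy class. The class $\cH$ is finite and $p^0$ is uniform. There is an
importance-weighted loss $l(f,\zeta_h)$, with mean $m_h(f',f)$ under $\pi_{\exp}(f',h)$. We
use only two properties of it. First, $|l|\le B$, where $B=O(A)$ for $A$ actions and
bounded link functions. Second, $m_h(f',f^*)=0$, since the class is defined by
$m_h(f',f)=\langle W_h(f),X_h(f')\rangle$ with $W_h(f^*)=0$.

Let $\hat m_h^s(f)$ be the average of $l(f,\cdot)$ over the $N$ samples of batch $(s,h)$.
Take
\[
L^t(f)=-\eta\sum_{s,h}\hat m_h^s(f)^2,\qquad\ell_h(f',f)=m_h(f',f)^2.
\]

\begin{theorem}[PO-bilinear Class]\label{thm:po}
With $\eta=\gamma$,
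\[
\EE\reg(T)\le\frac{T\log|\cH|}\gamma+\frac{4B^2HT^2\log(2e|\cH|)}N+\frac d2+b.
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:partial}.

\subsection{The Bounds in Terms of Episodes}\label{sec:forms}

Inserting the burn-in costs of \citet{zhong} gives the bounds of their Sections 4.2 and
4.3. In the first three settings $K=HT$. In the PO-bilinear class $K=NHT$, and their
tuning is
\[
\iota=\log(|\cH|HK^2),\quad N=\Big(\frac{A^2\iota K^2}{dH}\Big)^{1/3},\quad
T=\Big(\frac{dK}{\iota A^2H^2}\Big)^{1/3},\quad\gamma=K^{1/3}\log|\cH|.
\]

\begin{corollary}\label{cor:forms}
Let $d,B\ge1$ and $\kappa,\omega\ge1/2$. The expected regret over $K$ episodes is bounded
as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Setting&Burn-in cost $b$&Bound on $(K/T)\,\EE\reg(T)$\\\hline
Model-free MDP&$2\sqrt{dHT}+H\sqrt T$&$O(B\sqrt{dHK\kappa})+Hb$\\
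Model-based MDP&$2\min\{d,HT\}+\sqrt T$&$4\sqrt{dHK\omega}$\\
PSR&$\sqrt{dHT}$&$2\sqrt{dHK(H+\omega)}$\\
PO-bilinear class&$2\min\{d,HT\}+T/K$&$O((dAHK)^{2/3}\iota^{1/3})$\\\hline
\end{tabular}
\end{center}
If $2\le|\cH|<\infty$ and the prior is uniform, one may take $\kappa=\omega=\log|\cH|$.
\end{corollary}

The arithmetic is in Appendix~\ref{app:forms}.

\begin{remark}[Conventions]
\citet{zhong} tune $\gamma$ to the number of iterations and, in the first three settings,
rename $K$ as $T$ at the end of the proof. The lower bounds on $d,B,\kappa,\omega$ serve
only to absorb lower-order terms, which they also do.

Their model-free proof carries a burn-in term until its last step and then drops it. Our
term $Hb$ is likewise absorbed when $d,\kappa\ge H$. We display it because it cannot always
be dropped with a universal constant. If $T=H^2$, then $b\ge T$, so every problem with
$V_f\le1$ satisfies Definition~\ref{def:gec} with $d=1$. This includes finding one good
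action among $T^2$, where $\log|\cH|=2\log T$ but the worst-case regret is linear in $T$.
\end{remark}

\section{Conclusion}

The four GEC regret bounds follow from the same two estimates for a fixed hypothesis. In
the model-free case, both come from treating the denominators of the likelihood as one
integral. It would be interesting to see whether this also shortens the analyses of
self-play and offline posterior sampling, where the regression targets depend on a policy
computed from the data.

\appendix

\section{Proof for the Generic Algorithm}\label{app:generic}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Let $X_t=\gamma(V^*-V_{f^t})+cD^t(f^t)$. Definition~\ref{def:gec} and the inequality
$\sqrt{dx}\le cx/\gamma+\gamma d/(4c)$ give
\begin{equation}\label{eq:path}
\reg(T)\le\frac1\gamma\sum_{t=1}^TX_t+\frac{\gamma d}{4c}+b.
\end{equation}
Given the earlier iterations, $f^t$ has law $p^t$. The optimistic factor cancels in the
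conditional mean of $e^{X_t}$, which is therefore $I_t/J_t$, where
\[
I_t=\EE_{f\sim p^0}\,e^{\Lambda^t(f)+cD^t(f)},\qquad
J_t=\EE_{f\sim p^0}\,e^{\gamma(V_f-V^*)+\Lambda^t(f)}.
\]
By Jensen's inequality, $\EE X_t\le\EE\log I_t-\EE\log J_t$. By \eqref{U},
$\EE\log I_t\le\log\EE I_t\le\alpha$. Restricting $J_t$ to $G$, and then using Jensen's
inequality and \eqref{L}, gives
\[
\EE\log J_t\ge\log p^0(G)+\EE_{f\sim p^0(\cdot\mid G)}
\big[\gamma(V_f-V^*)+\EE\Lambda^t(f)\big]\ge\log p^0(G)-\beta.
\]
The expectations may be exchanged because \eqref{U} makes the positive part of $\Lambda^t$
integrable. Substituting in \eqref{eq:path} proves the lemma.
\end{proof}

\section{Proofs for Fully Observable Problems}

Order the episodes $(s,h)$ by time. Let $\EE_{s,h}$ be the expectation conditional on
everything before episode $(s,h)$, including $f^s$. Suppose that $Y_{s,h}\ge0$ is known when
this episode ends and $u_{s,h}$ is known before it starts. Since $(1-u)e^u\le1$,
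integrating out one factor at a time shows that
\begin{equation}\label{eq:prod}
\EE_{s,h}Y_{s,h}\le1-u_{s,h}\ \text{ for all }s,h
\quad\Longrightarrow\quad\EE\prod_{s,h}Y_{s,h}\,e^{u_{s,h}}\le1.
\end{equation}

\subsection{Proof for the Model-free Approach}\label{app:free}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Fix $t\in[T]$.

\medskip\noindent\textbf{Step 1: One denominator.}
For $g,f\in\cH$, define
\begin{align*}
S(g,f)&=\eta\sum_{s,h}\Big[l_{f^s}(g_h,f_{h+1};\zeta_h^s)^2
-l_{f^s}(\cP_hf_{h+1},f_{h+1};\zeta_h^s)^2\Big],\\
D(g,f)&=\sum_{s,h}\EE_{\pi_{\exp}(f^s,h)}\big[\mu_{f^s}(g_h,f_{h+1})^2\big].
\end{align*}
Note that $D(f,f)=D^t(f)$. The subtracted squares do not depend on $g$, and $p^0$ is a
product. Hence \eqref{eq:lik} reads
\begin{equation}\label{eq:merged}
L^t(f)=-S(f,f)-\log Z(f),\qquad Z(f)=\EE_{g\sim p^0}\,e^{-S(g,f)}.
\end{equation}

\noindent\textbf{Step 2: One moment bound.}
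Fix $g,f$ and an episode $(s,h)$. Write $\mu=\mu_{f^s}(g_h,f_{h+1})$ and
$\nu=l_{f^s}(\cP_hf_{h+1},f_{h+1};\zeta_h^s)$. By Assumption~\ref{ass:complete}, the bracket
in $S$ is $(\mu+\nu)^2-\nu^2=\mu^2+2\mu\nu$, and $|\mu|,|\nu|,|\mu+\nu|\le B$. Given the past
and $(x_h^s,a_h^s)$, the number $\mu$ is fixed and $\nu$ has mean zero. Hoeffding's lemma
(Lemma~\ref{lem:hoeffding}) and $\eta B^2\le0.3$ give
\[
\EE_{s,h}\big[e^{-\eta(\mu^2+2\mu\nu)}\,\big|\,x_h^s,a_h^s\big]
\le e^{-\eta\mu^2+2\eta^2B^2\mu^2}\le e^{-0.4\eta\mu^2}\le1-\eta\mu^2/3.
\]
The last step uses $e^{-0.4u}\le1-u/3$ on $[0,0.3]$, which holds at both endpoints and hence
by convexity. Average over $(x_h^s,a_h^s)$ and apply \eqref{eq:prod} to get
\begin{equation}\label{eq:moment}
\EE\exp\Big(-S(g,f)+\frac\eta3D(g,f)\Big)\le1.
\end{equation}
Dropping $D\ge0$ and integrating over $g$ shows that $\EE Z(f)\le1$.

\medskip\noindent\textbf{Step 3: The two conditions.}
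Let $\epsilon=T^{-2}$ and $\rho=2\eta BHT\epsilon$. Suppose that
$g_h\in\cF_h(\epsilon,f_{h+1})$ for every $h$. Then each bracket
$\mu\cdot((\mu+\nu)+\nu)$ is at most $2B\epsilon$, so $S(g,f)\le\rho$. These $g$ have prior
mass at least $e^{-\kappa}$, and they include $g=f$ when $f\in\cH(\epsilon)$. So, whatever
the data,
\begin{equation}\label{eq:sure}
Z(f)\ge e^{-\kappa-\rho}\ \text{ for }f\in\cH,\qquad
S(f,f)\le\rho\ \text{ for }f\in\cH(\epsilon).
\end{equation}
Take $\Lambda^t=L^t$, $c=\eta/3$ and $G=\cH(\epsilon)$. By \eqref{eq:merged} and
\eqref{eq:sure}, $L^t(f)\le\kappa+\rho-S(f,f)$. So \eqref{eq:moment} with $g=f$ gives
\eqref{U} with $\alpha=\kappa+\rho$. For $f\in G$,
\[
\EE L^t(f)\ge-\rho-\log\EE Z(f)\ge-\rho,
\]
which gives \eqref{L} with $\beta=\rho+\gamma\epsilon$. Since $p^0(G)\ge e^{-\kappa}$,
Lemma~\ref{lem:generic} yields
\begin{equation}\label{eq:final}
\EE\reg(T)\le\frac{2T(\kappa+\rho)}\gamma+T\epsilon+\frac{3\gamma d}{4\eta}+b.
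\end{equation}
With the stated parameters, $2T\kappa/\gamma=2B\sqrt{dT\kappa}$,
$3\gamma d/(4\eta)=2.5B\sqrt{dT\kappa}$ and $2T\rho/\gamma=1.2H\sqrt{d/(T\kappa)}$.
\end{proof}

\subsection{Proof for the Model-based Approach}\label{app:mdp}

\begin{proof}[Proof of Theorem~\ref{thm:mdp}]
Let $R_{s,h}$ be the likelihood ratio of $f$ to $f^*$ at the sample $\zeta_h^s$, and take
$\Lambda^t(f)=\frac12\sum_{s,h}\log R_{s,h}$. By the definitions of the two divergences,
\begin{equation}\label{eq:div}
\EE_{s,h}\sqrt{R_{s,h}}=1-\ell_h(f^s,f)\ \text{ for }f\in\cH,\qquad
\EE_{s,h}\log R_{s,h}\ge-\epsilon\ \text{ for }f\in\cH(\epsilon).
\end{equation}
The first relation and \eqref{eq:prod} give \eqref{U} with $c=1$ and $\alpha=0$. The second
gives \eqref{L} with $G=\cH(\epsilon)$ and $\beta=(\gamma+HT)\epsilon$. Put
$w=HT\epsilon-\log p^0(\cH(\epsilon))$, so that $T\epsilon\le w/H$. Then
Lemma~\ref{lem:generic} yields
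\[
\EE\reg(T)\le\frac wH+\frac{Tw}\gamma+\frac{\gamma d}4+b.
\]
Take the infimum over $\epsilon$ and insert $\gamma$.
\end{proof}

\section{Proofs for Partially Observable Problems}\label{app:partial}

\begin{proof}[Proof of Theorem~\ref{thm:psr}]
The factor $\pi(\tau)$ cancels in a likelihood ratio. So \eqref{eq:div} holds for
$R_{s,h}=\PP_f(\zeta_h^s)/\PP_{f^*}(\zeta_h^s)$, and the preceding proof used nothing else
about the model.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:po}]
Let $\xi_{s,h}=\max_f|\hat m_h^s(f)-m_h(f^s,f)|$ and $\Xi=\sum_{s,h}\xi_{s,h}^2$.
Lemma~\ref{lem:hoeffding}, applied given $f^s$, and a union bound give
\[
\EE\xi_{s,h}^2\le\int_0^\infty\min\big\{1,\,2|\cH|e^{-Nv/(2B^2)}\big\}\,dv
=\frac{2B^2\log(2e|\cH|)}N.
\]
Take $\Lambda^t=L^t-\eta\Xi$. Since $m^2\le2\hat m^2+2\xi^2$ in every batch, we have
$\Lambda^t+\eta D^t/2\le0$. This gives \eqref{U} with $c=\eta/2$ and $\alpha=0$. Since
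$m_h(f^s,f^*)=0$, we have $\Lambda^t(f^*)\ge-2\eta\Xi$. This gives \eqref{L} with
$G=\{f^*\}$ and $\beta=4\eta B^2HT\log(2e|\cH|)/N$. Now apply Lemma~\ref{lem:generic}.
\end{proof}

\section{Interpretation and Extensions}

\subsection{Proof of Corollary~\ref{cor:forms}}\label{app:forms}

In the first three settings we bound $\EE\reg(T)$. The table then follows from
$H\sqrt T=\sqrt{HK}$.

\paragraph{Model-free MDP.}
If $T<H$, then $\reg(T)\le T\le b$. Otherwise the last two terms in Theorem~\ref{thm:free}
are $O(\sqrt{dT\kappa})$.

\paragraph{Model-based MDP and PSR.}
If $\gamma>HT$, then $2\sqrt{dT\omega}=\gamma d>T$ and both claims are trivial. Otherwise
$\omega/H=\gamma^2d/(4HT)\le\frac12\sqrt{dT\omega}$, so
$\EE\reg(T)\le\frac32\sqrt{dT\omega}+b$. For PSRs, conclude with
$\frac32\sqrt\omega+\sqrt H\le2\sqrt{H+\omega}$. For MDPs, the claim is trivial unless
$T>16d\omega$. In that case $b\le2d+\sqrt T\le(1+\sqrt2)\sqrt{dT\omega}$, and
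$\frac52+\sqrt2<4$.

\paragraph{PO-bilinear class.}
Multiplying Theorem~\ref{thm:po} by $K/T=NH$ gives $O(K^{2/3}+A^2H^2T^2\iota+dNH)$. Each of
the last two terms equals $(dAHK)^{2/3}\iota^{1/3}$.

\paragraph{Finite classes.}
We have $f^*\in\cH(\epsilon)$ and $\cP_hf_{h+1}\in\cF_h(\epsilon,f_{h+1})$ for all
$\epsilon>0$. So under the uniform prior both prior-mass terms are at most $\log|\cH|$.
\qed

\subsection{Proof of Proposition~\ref{prop:ext}}\label{app:ext}

We keep the notation of Appendices~\ref{app:generic} and~\ref{app:free}.

\paragraph{Part (i).}
Restrict $J_t$ to $G$ and use \eqref{eq:merged}, \eqref{eq:sure} and the convexity of $1/x$.
This gives
\[
1/J_t\le e^{\kappa+\rho+\gamma\epsilon}\,\EE_{f\sim p^0(\cdot\mid G)}Z(f),
\]
so $\EE[1/J_t]\le e^{\kappa+\rho+\gamma\epsilon}$. Also
$\EE[J_te^{X_t}]=\EE I_t\le e^{\kappa+\rho}$. By the Cauchy--Schwarz inequality,
$\EE e^{X_t/2}\le e^{\kappa+\rho+\gamma\epsilon/2}$. By convexity, the same bound holds for
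$\bar X=\frac1T\sum_tX_t$. Markov's inequality now gives
$\bar X\le2\kappa+2\rho+\gamma\epsilon+2\log(1/\delta)$ with probability at least
$1-\delta$. Insert this in \eqref{eq:path}.

\paragraph{Part (ii).}
Split $S=\sum_hS_h$, $D=\sum_hD_h$ and $Z=\prod_hZ_h$ by step. Step 2 still applies to each
$h$ separately, and it now holds at both $\eta$ and $2\eta$. At $\eta$ it gives
$\EE\log Z=\sum_h\EE\log Z_h\le0$, so \eqref{L} holds as before. At $2\eta$ it gives
$\EE U_h(f)^2\le1$, where $U_h(f)=\exp(-S_h(f,f)+\eta D_h(f,f)/3)$.

Each $U_h$ depends on $f$ only through $(f_h,f_{h+1})$. So for fixed data the odd factors
are independent under $p^0$, and so are the even ones. By \eqref{eq:sure} and the
Cauchy--Schwarz inequality,
\[
I_t\le e^{\kappa+\rho}\,\EE_{f\sim p^0}\prod_hU_h(f)
\le e^{\kappa+\rho}\prod_h\big(\EE_{f\sim p^0}U_h(f)^2\big)^{1/2}.
\]
Hence $\EE\log I_t\le\kappa+\rho$. Since $L^t$ is bounded, this is all that the proof of
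Lemma~\ref{lem:generic} needs from \eqref{U}. Thus \eqref{eq:final} holds, now with
$3\gamma d/(4\eta)=5B\sqrt{dT\kappa}$. \qed

\section{Auxiliary Lemma}

\begin{lemma}[\citealp{hoeffding}]\label{lem:hoeffding}
Let $\nu$ have mean zero and take values in an interval of length $2B$. Then
$\EE e^{\lambda\nu}\le e^{\lambda^2B^2/2}$ for all real $\lambda$. The average $\bar\nu$ of
$N$ independent copies satisfies $\PP(|\bar\nu|>u)\le2e^{-Nu^2/(2B^2)}$ for all $u>0$.
\end{lemma}

\end{document}
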